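# Multi-step modal forecasts in nonlinear autoregression: exact rates and the role of critical points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Modal regression estimates the most likely next value of a time series at a slow rate, $n^{-2/7}$ in the standard case. We determine how accurately the most likely value $k$ steps ahead of a fixed state can be estimated. The model has parametric Lipschitz location and scale functions with a root-$n$ estimable parameter, and independent innovations whose unknown density has known Sobolev smoothness $s>3$. A single residual-resampling forecast attains a rate given by an explicit Fourier integral. Under a contraction condition it does so uniformly in the horizon, up to the stationary mode. When this rate is slower than $n^{-1/2}$, and positivity and tail conditions hold, no estimator improves on it locally uniformly. Under those conditions we thus obtain a necessary and sufficient criterion for root-$n$ estimation, both of the mode and of the predictive density. In smooth models the rate is decided by critical points. For $s=7/2$ we exhibit a model whose rates at horizons one to five are $n^{-2/7}$, $n^{-5/14}$, $n^{-3/7}$, $(\log n/n)^{1/2}$ and $n^{-1/2}$. The gain is lost if the shape of the errors may depend on the state. We also prove that, for smooth errors, iterating the one-step mode is correct for all stable linear first-order autoregressions only under symmetry.

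**KEYWORDS**

dependent data, minimax rate, modal regression, multi-step prediction, nonlinear autoregression, oscillatory integral

## 1 | INTRODUCTION

Forecasts of epidemics and of economic series are usually needed many periods ahead, and the data are often skewed. The most likely future value is then a natural quantity to report. Modal regression estimates it by maximizing a kernel objective function (Kemp & Santos Silva, 2012; Kemp et al., 2020; Yao & Li, 2014). Ullah et al. (2022) developed a nonlinear version for dependent samples, obtained the rate $n^{-2/7}$, and forecast COVID-19 counts up to 130 days ahead by feeding each fitted mode back into the model.

Two questions were left open in that work. Its Remark 2 asks how the slow rate can be improved. Its Remark 5 notes that the mode is not additive, so that the recursion need not return the multi-step mode, and asks for a more reliable forecast. Galarza et al. (2026) show in parametric linear models that the recursion gives the joint mode of the future path, which generally differs from the mode at a given date.

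This paper answers the two questions together for autoregressions driven by independent innovations with an unknown density. The main result is a formula for the rate at which the $k$-step mode can be estimated. Suppose for the moment that the scale is constant, and let $U$ be the one-step forecast that will be issued on the day before the target date. Seen from today, $U$ is random. The rate $\omega_n$ is given, up to constants, by

$$\omega_n^2=\frac1n+\int\frac{\tau^2\,|\mathbb Ee^{i\tau U}|^2}{n+|\tau|^{2s}}\,d\tau .$$

At one step $U$ is constant, and the formula returns the usual slow rate. At later steps the randomness of $U$ averages the estimation error of the innovation density. The critical points of the regression function determine how effective this averaging is. The multi-step rate is therefore never worse than the one-step rate, and it is often polynomially better. For nonparametric mean prediction, by contrast, the multistage method of Chen et al. (2004) improves on direct smoothing without changing the rate.

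The closest earlier work concerns convolution estimators of densities, which go back to Frees (1994). Sufficient conditions for root-$n$ convergence are known for linear processes (Schick & Wefelmeyer, 2007), nonlinear regression (Støve & Tjøstheim, 2012) and stationary densities of nonlinear autoregressions (Kim et al., 2015; Truquet, 2019). Müller et al. (2006) treat multi-step conditional expectations. Schick and Wefelmeyer (2009) and Müller et al. (2013) observed that such estimators slow down for functions of independent observations with critical points. We are not aware of an earlier general rate formula, matching lower bound or necessary condition for root-$n$ estimation, for either multi-step modes or multi-step densities.

Several ingredients are classical. Forecasting with resampled residuals follows Brown and Mariano (1984); see also Hyndman (1995). The kernel is of the flat-top type of Politis and Romano (1999). The lower bound uses the least favourable direction for a linear functional, as in Donoho and Liu (1991).

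The paper proceeds as follows. Section 2 examines the recursive forecast, introduces the estimator and gives its asymptotic theory. Section 3 evaluates the rate in specific models. Section 4 concludes, and the Appendix contains all proofs.

## 2 | MULTI-STEP MODAL FORECAST

### 2.1 | Model and recursive forecast

We observe

$$Y_t=r(X_t,\theta)+\sigma(X_t,\theta)\epsilon_t,\qquad X_t=(Y_{t-1},\dots,Y_{t-p}),\qquad t=1,\dots,n. \tag{1}$$

Here $X_1$ is given, $r$ and $\sigma$ are known functions, and $\theta\in\Theta\subset\mathbb R^d$ is unknown. The $\epsilon_t$ are independent with an unknown density $f$, standardized to have mean zero and variance one. The one-step modal regression is $r+\sigma\,Mode(\epsilon)$.

Fix a state $x\in\mathbb R^p$ and put $\Xi_1=x$. Obtain $\Xi_{i+1}$ by placing $r(\Xi_i,\theta)+\sigma(\Xi_i,\theta)e_i$ in front of $\Xi_i$ and dropping the last coordinate, where the $e_i$ are independent with density $f$. Write

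$$z(u,\theta,y)=\frac{y-r(u,\theta)}{\sigma(u,\theta)},\qquad S=\sigma(\Xi_k,\theta),\qquad Z(y)=z(\Xi_k,\theta,y).$$

The $k$-step predictive density and the $k$-step mode are

$$q(y)=\mathbb E\{S^{-1}f(Z(y))\},\qquad m=\arg\max_y q(y). \tag{2}$$

When $\Xi_k$ converges in law, $k=\infty$ refers to the limit, and $q$ is then the stationary density.

The recursive forecast replaces each future error by its mode. Consider a linear first-order model with slope $\eta$ and errors $e_t$ centred at their mode. The recursion is correct at two steps exactly when $e_2+\eta e_1$ has mode zero. No assumption on a skewed error law can guarantee this for all slopes.

**Theorem 1** *Let $e_1,e_2$ be independent with a continuously differentiable density $g$, where $g(0)>0$ and $g'$ is bounded and integrable. If zero is a stationary point of the density of $e_2+\eta e_1$ for every $\eta\in(-1,1)$, then $g$ is symmetric about zero.*

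The statement is related to the characterization of symmetric bodies by their maximal sections (Makai et al., 2000). It does not exclude a coincidence at a particular $\eta$. We therefore estimate (2) itself.

### 2.2 | Resampled modal estimator

Write $\mathcal Fg(\tau)=\int e^{i\tau e}g(e)\,de$. Let $K$ be an even Schwartz function such that $0\le\mathcal FK\le1$, $\mathcal FK=1$ on $[-1,1]$ and $\mathcal FK=0$ outside $[-2,2]$. Put $K_h=h^{-1}K(\cdot/h)$ with $h=n^{-1/(2s)}$, where $s$ is the smoothness in C3 below. Let $\mathcal Y$ be a compact search interval.

---

**Algorithm 1** Multi-step modal forecast

**Residuals.** Compute an estimate $\hat\theta\in\Theta$, the residuals $\hat\epsilon_t=z(X_t,\hat\theta,Y_t)$, and $\hat f(e)=n^{-1}\sum_tK_h(e-\hat\epsilon_t)$.

**Recursion.** Starting from $x$, run the fitted model for $k-1$ steps with innovations drawn independently from the residuals. This gives the counterparts $S^*$ and $Z^*(y)$ of $S$ and $Z(y)$.

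**Maximization.** With $\mathbb E^*$ the expectation over the draws, compute

$$\hat q(y)=\mathbb E^*\{\hat f(Z^*(y))/S^*\},\qquad \hat m\in\arg\max_{y\in\mathcal Y}\hat q(y).$$

---

For $k=\infty$ we use the limiting law of the resampled recursion, which exists with probability tending to one under the conditions below. The bandwidth depends neither on $k$ nor on the shape of $r$ and $\sigma$.

### 2.3 | Asymptotic property

We treat two targets $T$ at once.

- For the mode, put $T=m$, $\hat T=\hat m$, $\ell=1$ and $y=m$.
- For the density at a fixed $y\in\mathcal Y$, put $T=q(y)$, $\hat T=\hat q(y)$ and $\ell=0$.

Define a finite measure $\nu$, its Fourier transform $\varphi$ and a rate $\omega_n$ by

$$\nu(B)=\mathbb E[S^{-1-\ell}1\{Z(y)\in B\}],\qquad \varphi(\tau)=\int e^{i\tau z}\nu(dz),$$

$$\omega_n^2=\frac1n+\int\frac{\tau^{2\ell}|\varphi(\tau)|^2}{n+|\tau|^{2s}}\,d\tau. \tag{3}$$

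We use $|\cdot|$ for the Euclidean norm and $H^a$ for the $L^2$ Sobolev space of order $a$. We write $a_n\asymp b_n$ if the ratio is bounded away from zero and infinity. The following conditions involve a constant $A\ge1$.

**C1** $\Theta$ is convex, $|x|\le A$ and $\mathcal Y\subset[-A,A]$.

**C2** We have $\sigma\ge1/A$. The functions $r(u,\theta)$ and $\sigma(u,\theta)$ and their first two derivatives in $\theta$ are bounded by $A(1+|u|)$. For constants $a_i,b_i\in[0,A]$, all $u,u',\theta,\theta'$ and all $y\in\mathcal Y$,

$$|r(u,\theta)-r(u',\theta)|\le\sum_ia_i|u_i-u_i'|,\qquad|\sigma(u,\theta)-\sigma(u',\theta)|\le\sum_ib_i|u_i-u_i'|,$$

$$|z(u,\theta,y)-z(u',\theta',y)|\le A|u-u'|+A(1+|u|)|\theta-\theta'|.$$

**C3** $\mathbb E|\epsilon|^3\le A$ and $\int|\tau|^{2s}|\mathcal Ff|^2\le A$ for a known $s>3$.

**C4** If $T$ is the mode, then $q$ has a unique maximizer $m$, it lies in the interior of $\mathcal Y$, and $q(m)-q(y)\ge(y-m)^2/A$ on $\mathcal Y$.

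**C5** $\sqrt n|\hat\theta-\theta|=O_p(1)$ and $n^{-1}\sum_t|X_t|^2=O_p(1)$.

**C6** $\sum_i(a_i+b_i)\le1-1/A$.

**C7** $f$ is positive everywhere, and $\nu=\nu_1+\nu_2$, where $\nu_1$ is a compactly supported finite signed measure and $\nu_2$ has a density in $H^\ell$.

*Condition C2* permits kinks and flat pieces. Its last inequality follows from the others, after enlarging $A$, if $\sigma$ does not depend on the state or if $|r|\le A\sigma$. *Condition C3* implies that $f,f',f''$ are bounded, continuous and vanish at infinity. The value $s=7/2$ gives the bandwidth $n^{-1/7}$ and the one-step rate $n^{-2/7}$ of Ullah et al. (2022). *Condition C4* is the usual curvature requirement.

*Condition C5* holds for Gaussian quasi-likelihood under standard identification and moment assumptions; see Bardet and Wintenberger (2009). No mixing condition is imposed. *Condition C6* is used only for unbounded horizons. *Condition C7* is not needed for the upper bound. Its second part says that the irregularities of $\nu$ lie in a bounded set, and it is automatic when $Z(y)$ is bounded.

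**Theorem 2** *Under C1–C5, for every finite $k$,*

$$\hat T-T=O_p(\omega_n).$$

*The tightness of $(\hat T-T)/\omega_n$ is uniform over any family of $(\theta,f,x,y)$ for which C1–C4 hold with the same constants and C5 holds uniformly. If C6 also holds, the family may include all horizons $1\le k\le\infty$ at which C4 holds.*

**Theorem 3** *Fix $(\theta,f)$ and $k$ satisfying C1–C4 and C7, and C6 if $k=\infty$. Suppose that $\int\tau^{2\ell}|\varphi|^2=\infty$. Then $\sqrt n\,\omega_n\to\infty$, and there are $c>0$ and standardized densities $f_n$ with the following properties for large $n$.*

*(a) The model $(\theta,f_n)$ satisfies C1–C4 with $2A$ in place of $A$, and its rate (3) is $(1+o(1))\omega_n$. If C5 holds under $f$, it holds along $f_n$.*

*(b) Every estimator $\tilde T$, even one that uses the true $\theta$, satisfies*

$$\max_{g\in\{f,f_n\}}P_{\theta,g}\{|\tilde T-T(\theta,g)|\ge c\,\omega_n\}\ge\frac14 .$$

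Since $n\omega_n^2$ increases to $1+\int\tau^{2\ell}|\varphi|^2$, the two theorems give the following criterion.

**Corollary 1** *Assume C1–C5 and C7, and C6 if $k=\infty$. If $\nu$ has a density in $H^\ell$, then $\hat T$ is root-$n$ consistent. Otherwise no estimator is root-$n$ consistent both under $f$ and along the alternatives $f_n$.*

In the slow case the mode estimator has a centred normal limit. Put $\xi_n(e)=\int K_h^{(\ell)}(z-e)\,\nu(dz)$.

**Theorem 4** *Let $T$ be the mode, and assume C5 and the conditions of Theorem 3. Suppose that $\int_{|\tau|\le1/h}\tau^2|\varphi|^2\ge c\,n\omega_n^2$ for some $c>0$ and all large $n$. Then $v_n=\operatorname{Var}\xi_n(\epsilon)\asymp n\omega_n^2$, and*

$$\sqrt{n/v_n}\;|q''(m)|\,(\hat m-m)\xrightarrow{d}N(0,1).$$

**Remark 1** Because $\varphi$ is bounded, the rate for the mode is always $O(n^{-(2s-3)/(4s)})$. This is the exact order for $k=1$, where $\nu$ is a point mass. Under C6, estimation errors therefore do not accumulate with the horizon, provided the curvature in C4 is maintained.

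## 3 | RATES IN SPECIFIC MODELS

### 3.1 | Critical points

In this section $T$ is the mode. Suppose that, for some $\lambda,\kappa\ge0$,

$$\int_L^{2L}|\varphi(\tau)|^2d\tau\asymp L^{1-2\lambda}(\log L)^{2\kappa},\qquad L\to\infty. \tag{4}$$

Summing (3) over dyadic intervals on either side of $1/h$ gives

$$\omega_n\asymp\begin{cases}n^{-(2s-3+2\lambda)/(4s)}(\log n)^\kappa,&\lambda<3/2,\\ n^{-1/2}(\log n)^{\kappa+1/2},&\lambda=3/2,\\ n^{-1/2},&\lambda>3/2.\end{cases} \tag{5}$$

For $\lambda\le3/2$ the same sum verifies the extra condition of Theorem 4.

Only the first $j=\min(k-1,p)$ coordinates of $\Xi_k$ are random. The relevant part of the regression function is therefore

$$R(v)=r\big((v,x_1,\dots,x_{p-j}),\theta\big),\qquad v\in\mathbb R^j.$$

We call the model *smooth with constant scale* if three requirements hold: $\sigma$ does not depend on the state; $r(\cdot,\theta)$ has bounded derivatives of every positive order; and $|\nabla R|$ is bounded away from zero outside a compact set.

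**Theorem 5** *Let $2\le k\le\infty$ and assume C1–C4, with C6 if $k=\infty$. Suppose that $f>0$ and $\int(1+e^2)(|f'|+|f''|)\,de<\infty$. In each of the following cases C7 holds.*

*(a) Let the model be smooth with constant scale. If $R$ has no critical point, then $\omega_n\asymp n^{-1/2}$. If $R$ has critical points, all nondegenerate and with distinct critical values, then*

$$\omega_n\asymp\begin{cases}n^{-(2s-3+j)/(4s)},&j=1,2,\\(\log n/n)^{1/2},&j=3,\\ n^{-1/2},&j\ge4.\end{cases}$$

*(b) Let the model be smooth with constant scale, let $R$ be real analytic, and let $f$ have bounded derivatives of all orders. Then either $\omega_n\asymp n^{-1/2}$, or (4) and (5) hold with a rational $\lambda\in(0,3/2]$ and an integer $0\le\kappa<j$. In particular, the rate is polynomially faster than the one-step rate.*

*(c) Let $p=1$, $r(u)=\eta u$ and $\sigma(u)=(a+bu^2)^{1/2}$ with $a,b>0$. If $m\ne0$, then $\omega_n\asymp n^{-(s-1)/(2s)}$.*

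Table 1 illustrates the theorem. Its last three rows use $r(u,\theta)=\theta_1+\theta_2(1+|u|^2)^{1/2}$ with $\theta_2\neq0$ and constant scale. For this model $R$ has exactly one critical point, which is nondegenerate, at every horizon $k\ge2$.

**TABLE 1** The rate $\omega_n$ for $s=7/2$, under the conditions of Theorem 5

| Model | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k\ge5$ |
|---|---|---|---|---|---|
| Linear AR(1), nonzero slope | $n^{-2/7}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| AR(1)–ARCH(1), $m\ne0$ | $n^{-2/7}$ | $n^{-5/14}$ | $n^{-5/14}$ | $n^{-5/14}$ | $n^{-5/14}$ |
| Nonlinear, $p=1$ | $n^{-2/7}$ | $n^{-5/14}$ | $n^{-5/14}$ | $n^{-5/14}$ | $n^{-5/14}$ |
| Nonlinear, $p=2$ | $n^{-2/7}$ | $n^{-5/14}$ | $n^{-3/7}$ | $n^{-3/7}$ | $n^{-3/7}$ |
| Nonlinear, $p\ge4$ | $n^{-2/7}$ | $n^{-5/14}$ | $n^{-3/7}$ | $(\log n/n)^{1/2}$ | $n^{-1/2}$ |

Under C5, Algorithm 1 attains every entry. By Theorem 3, no entry slower than $n^{-1/2}$ can be improved, and this includes the logarithm.

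### 3.2 | State-dependent error shape

Ullah et al. (2022) restrict only the conditional mode of the errors. The next result shows that the gain above is unavailable at that level of generality, even when the one-step modal regression is known exactly.

**Proposition 1** *Fix a finite $k$ and $(\theta,f)$ satisfying C1–C4. Suppose that $f>0$ has a unique mode $\mu$ and that $P\{Z(m)\ne\mu\}>0$. For large $n$ there are conditional densities $f_n(\cdot\mid u)$ of $\epsilon_t$ given the past, depending only on $X_t=u$, with the following properties. Each is standardized, has mode $\mu$ and satisfies C3 with constant $2A$. Every estimator of the $k$-step mode errs by at least $c\,n^{-(2s-3)/(4s)}$ with probability at least $1/4$ under $(\theta,f)$ or under $(\theta,f_n)$, where $c>0$ is fixed.*

## 4 | CONCLUDING REMARKS

For autoregressions with independent innovations, the difficulty of a multi-step modal forecast is governed by the regularity of one distribution, that of the standardized last step. Critical points of the location or scale dynamics make this distribution irregular, while additional random lags smooth it. One resampling forecast attains the resulting rate without locating the critical points.

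The results have limits. The forecast origin is fixed, $s$ is known, and three moments are required. Unbounded deterministic trends, such as the one in the COVID-19 model of Ullah et al. (2022), are not covered. In the root-$n$ case we prove attainability only and make no claim of efficiency. Removing the tail condition in C7 is also left open.

## APPENDIX: PROOFS

In A.2 and A.3, $C$ depends only on $A,s,p,d,K$ and, unless C6 holds, on $k$. Later it may also depend on the fixed model. We write $F$ for the law with density $f$ and $W_1$ for the Wasserstein distance.

### A.1 | Proof of Theorem 1

The assumption is that $D(\eta)=\int g'(-\eta e)g(e)\,de=0$ for $|\eta|<1$. Since $e_2+\eta e_1=\eta(e_1+e_2/\eta)$, the same holds for $|\eta|>1$.

For $e>0$ put $g_\pm(e)=g(\pm e)$. Let $\mu_\pm$ be the image of the finite signed measure $-g_\pm'(e)\,de$ under the logarithm, so that $g_\pm(e)=\mu_\pm((\log e,\infty))$. For $a>0$ and signs $\alpha,\beta$,

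$$a\int_0^\infty g_\alpha'(ae)g_\beta(e)\,de=-(\mu_\alpha*\check\mu_\beta)\big((-\infty,\log a)\big),$$

where $\check\mu$ is the reflection of $\mu$. Splitting $D$ at zero, the equations $D(-a)=0$ and $D(a)=0$ for all $a\ne1$ give, respectively,

$$\mu_+*\check\mu_+=\mu_-*\check\mu_-,\qquad\mu_+*\check\mu_-=\mu_-*\check\mu_+ .$$

The Fourier transforms $M_\pm$ of $\mu_\pm$ therefore satisfy $(M_+-M_-)\overline{(M_++M_-)}=0$. As $M_+(0)+M_-(0)=2g(0)>0$, we have $M_+=M_-$ near zero.

The function $\zeta\mapsto\int_0^\infty w^{-\zeta}(g_+'-g_-')(w)\,dw$ is analytic for $0<\operatorname{Re}\zeta<1$ and continuous up to $\operatorname{Re}\zeta=0$. It vanishes on a segment of that line, and so vanishes identically by the reflection principle. Thus $M_+=M_-$ everywhere, and $g_+=g_-$. ∎

### A.2 | Two lemmas

**Lemma 1** *Assume C1–C3. Let $\tilde\Xi_k,\tilde S,\tilde Z$ be generated by $\tilde\theta\in\Theta$ and an innovation law $\tilde F$, where $\Delta=|\tilde\theta-\theta|+W_1(\tilde F,F)\le1/(2A)$. Then $\mathbb E|\Xi_k|\le C$, and there is a coupling with $\mathbb E|\tilde\Xi_k-\Xi_k|\le C\Delta$. For bounded Lipschitz $g$, $i\in\{0,1,2\}$ and $y\in\mathcal Y$,*

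$$\big|\mathbb E\,\tilde S^{-1-i}g(\tilde Z(y))-\mathbb E\,S^{-1-i}g(Z(y))\big|\le C(\|g\|_\infty+\|g'\|_\infty)\Delta. \tag{A1}$$

*Under C6 the limiting laws exist and the bounds hold for all $k\le\infty$.*

*Proof.* Couple the innovations optimally, independently over time. Let $y_t,\tilde y_t$ be the two paths and $d_t=\mathbb E|\tilde y_t-y_t|$, with $d_t=0$ for $t\le0$. Since $\mathbb E|e_t|\le1$ and $\mathbb E|\tilde e_t|\le1+\Delta$, C2 gives

$$\mathbb E|y_t|\le C+\sum_i(a_i+b_i)\mathbb E|y_{t-i}|,\qquad d_t\le\sum_i\{a_i+b_i(1+\Delta)\}d_{t-i}+C\Delta(1+\mathbb E|\Xi_t|).$$

Induction gives the first two claims. Under C6 the coefficients sum to at most $1-1/(2A)$, so the constants do not depend on $k$. In that case the same recursion, applied to two starting points with equal parameters and innovations, decays geometrically. The laws of $\Xi_k$ and of $\tilde\Xi_k$ are thus Cauchy in $W_1$, and the bounds pass to the limit.

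Finally, by C2, the function $\sigma^{-1-i}g(z)$ changes between $(u,\theta)$ and $(\tilde u,\tilde\theta)$ by at most $C(\|g\|_\infty+\|g'\|_\infty)\{|\tilde u-u|+(1+|u|)|\tilde\theta-\theta|\}$. This proves (A1). ∎

**Lemma 2** *Assume C1–C3 and C5. Let $\hat F$ be the empirical law of the residuals and $\tilde f=n^{-1}\sum_tK_h(\cdot-\epsilon_t)$. Then:*

*(i) $W_1(\hat F,F)=O_p(n^{-1/2})$.*

*(ii) $\hat f=\tilde f+f_1+f_2$, where $f_1=K_h*\{(\alpha_n+\beta_ne)f\}'$ with $|\alpha_n|+|\beta_n|=O_p(n^{-1/2})$, and $\|f_2\|_2=o_p(n^{-1/2})$. The Fourier transforms of all three terms vanish for $|\tau|>2/h$.*

*(iii) $\|\hat f^{(i)}-f^{(i)}\|_\infty=o_p(1)$ for $i=0,1,2$.*

*Proof.* Put $w=\hat\theta-\theta$ and $V_t=(1+|X_t|)(1+|\epsilon_t|)$. Let $A_t=\partial_\theta r/\sigma$ and $B_t=\partial_\theta\sigma/\sigma$, evaluated at $(X_t,\theta)$. By C2,

$$|\hat\epsilon_t-\epsilon_t|\le C|w|V_t,\qquad|\hat\epsilon_t-\epsilon_t+w^T(A_t+B_t\epsilon_t)|\le C|w|^2V_t^2. \tag{A2}$$

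When taking expectations below, we multiply the $t$th term by $1\{\sum_{i\le t}|X_i|^2\le Bn\}$, which is known at time $t-1$. By C5, all these indicators equal one with probability close to one when $B$ is large. In particular, $n^{-1}\sum V_t^2=O_p(1)$.

The empirical law of the true errors has expected $W_1$ distance from $F$ at most $n^{-1/2}\int\{F(1-F)\}^{1/2}\le Cn^{-1/2}$. Together with (A2), this proves (i).

For (ii), put $\alpha_n=n^{-1}\sum w^TA_t$ and $\beta_n=n^{-1}\sum w^TB_t$, and let

$$M(\tau)=\frac1n\sum_t\big\{A_t(e^{i\tau\epsilon_t}-\mathbb Ee^{i\tau\epsilon})+B_t(\epsilon_te^{i\tau\epsilon_t}-\mathbb E\epsilon e^{i\tau\epsilon})\big\}.$$

This is an average of martingale differences. With the indicators inserted, $\mathbb E|M(\tau)|^2\le C(1+B)/n$ for every $\tau$. Taylor expansion and (A2) give

$$\frac1n\sum_t(e^{i\tau\hat\epsilon_t}-e^{i\tau\epsilon_t})=-i\tau\,\mathcal F\{(\alpha_n+\beta_ne)f\}(\tau)+\rho(\tau),$$

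$$|\rho(\tau)|\le|\tau||w||M(\tau)|+C(|\tau|+\tau^2)|w|^2n^{-1}\sum_tV_t^2 .$$

Multiplying by $\mathcal FK(h\tau)$ gives the decomposition, with

$$\|f_2\|_2^2\le\int_{|\tau|\le2/h}|\rho|^2=O_p(n^{-2}h^{-5})=o_p(1/n).$$

For (iii), if $\mathcal Fg$ vanishes for $|\tau|>2/h$, the Cauchy–Schwarz inequality gives

$$\|g^{(i)}\|_\infty\le Ch^{-i-1/2}\|g\|_2 . \tag{A3}$$

Since $f\ge0$, we have $f'^2\le2\|f''\|_\infty f$. Hence $\int(1+e^2)f'^2\le C$ and $\|f_1\|_2=O_p(n^{-1/2})$. Also $\mathbb E\|\tilde f-K_h*f\|_2^2\le C/(nh)$. By (A3), the derivatives of $\hat f-K_h*f$ up to order two are uniformly $O_p(n^{-1/2}h^{-3})$, which tends to zero because $s>3$. Those of $K_h*f-f$ are at most $\int_{|\tau|>1/h}\tau^2|\mathcal Ff|\le Ch^{s-5/2}$. ∎

### A.3 | Proof of Theorem 2

We have $q^{(i)}(y)=\mathbb E\,S^{-1-i}f^{(i)}(Z(y))$ for $i\le2$, and likewise for $\hat q$. Apply (A1), conditionally on the data, with $(\tilde\theta,\tilde F)=(\hat\theta,\hat F)$ and $g=\hat f^{(\ell)}$. By Lemma 2,

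$$\hat q^{(\ell)}(y)-q^{(\ell)}(y)=\int(\hat f-f)^{(\ell)}d\nu+O_p(n^{-1/2}). \tag{A4}$$

Since $h^{-2s}=n$, definition (3) gives

$$\int_{|\tau|\le2/h}\tau^{2\ell}|\varphi|^2\le Cn\omega_n^2,\qquad\int_{|\tau|>1/h}|\tau|^{2\ell-2s}|\varphi|^2\le2\omega_n^2. \tag{A5}$$

We split $\hat f-f$ into four terms.

1. The bias satisfies
$$\Big|\int(K_h*f-f)^{(\ell)}d\nu\Big|\le\sqrt2\,\omega_n\Big(\int_{|\tau|>1/h}|\tau|^{2s}|\mathcal Ff|^2\Big)^{1/2}. \tag{A6}$$

2. The term $\int(\tilde f-K_h*f)^{(\ell)}d\nu$ equals $n^{-1}\sum_t\{\xi_n(\epsilon_t)-\mathbb E\xi_n(\epsilon)\}$. Its variance is at most $\|f\|_\infty\|\xi_n\|_2^2/n\le C\omega_n^2$, by Plancherel's identity and (A5).

3. We have $|f_1^{(\ell)}(z)|\le C(|\alpha_n|+|\beta_n|)(1+|z|)$, and $\int(1+|z|)\,d\nu\le C$ by Lemma 1. This term is $O_p(n^{-1/2})$.

4. By (A5), $|\int f_2^{(\ell)}d\nu|\le C\|f_2\|_2\sqrt n\,\omega_n=o_p(\omega_n)$.

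Thus (A4) is $O_p(\omega_n)$, which proves the claim for the density.

For the mode, put $D=\hat q-q$. Bernstein's inequality for band-limited functions gives $\|\hat f'''\|_\infty\le(2/h)\|\hat f''\|_\infty$. Using (A1) with $g=\hat f''$, we obtain

$$\sup_{\mathcal Y}|D''|\le C\|\hat f''-f''\|_\infty+O_p(h^{-1}n^{-1/2})=o_p(1). \tag{A7}$$

By C4 and $\hat q(\hat m)\ge\hat q(m)$,

$$(\hat m-m)^2/A\le D(\hat m)-D(m)\le|D'(m)||\hat m-m|+\tfrac12\sup_{\mathcal Y}|D''|\,(\hat m-m)^2 .$$

Hence $|\hat m-m|\le2A|D'(m)|$ with probability tending to one, and $D'(m)=O_p(\omega_n)$. Every bound above depends only on the stated constants and on the tightness in C5, which gives the uniformity. ∎

### A.4 | Proof of Theorem 3

Monotone convergence gives $n\omega_n^2\to\infty$. Let $\varphi_1$ be the Fourier transform of $\nu_1$, and put

$$\Omega_n^2=\int\frac{\tau^{2\ell}|\varphi_1|^2}{n+|\tau|^{2s}}d\tau,\qquad\psi_n(z)=\frac1{\Omega_n}\int\frac{(-i\tau)^\ell\,\overline{\varphi_1(\tau)}\,e^{i\tau z}}{n+|\tau|^{2s}}d\tau .$$

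By C7 and the triangle inequality, $\Omega_n=\omega_n+O(n^{-1/2})$. The function $\psi_n$ is real, and

$$\int\psi_n^{(\ell)}d\nu_1=\Omega_n,\qquad\int(n+|\tau|^{2s})|\mathcal F\psi_n|^2=4\pi^2 .$$

*The perturbation.* Choose $\chi\in C_c^\infty$ equal to one near the support of $\nu_1$. Choose $\gamma_0,\gamma_1,\gamma_2\in C_c^\infty$ with $\int z^a\gamma_b(z)\,dz=1\{a=b\}$ for $0\le a,b\le2$. Set

$$g_n=\chi\psi_n-\sum_{a=0}^2\gamma_a\int z^a\chi\psi_n\,dz,\qquad f_n=f+\delta g_n,$$

where $\delta>0$ is a small constant.

The $g_n$ have a common compact support and are orthogonal to $1,z,z^2$. They satisfy $\|g_n\|_2\le Cn^{-1/2}$ and $\|g_n\|_{H^s}\le C$. Since $s>5/2$, interpolation shows that $g_n,g_n',g_n''\to0$ uniformly. As $f$ is positive and continuous, $f_n$ is a standardized density for large $n$, and it satisfies C3 with $2A$ if $\delta$ is small. Moreover,

$$\int\frac{(f_n-f)^2}{f}\le\frac{C\delta^2}n,\qquad W_1(F_n,F)\le Cn^{-1/2},\qquad\int g_n^{(\ell)}d\nu=\Omega_n+O(n^{-1/2}), \tag{A8}$$

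where $F_n$ has density $f_n$. In the last relation the contribution of $\nu_2$ is bounded by moving the derivative onto its density.

*Separation.* Let $q_n$ be the predictive density under $f_n$. By (A1) with $g=f_n^{(\ell)}$ and by (A8),

$$q_n^{(\ell)}(y)-q^{(\ell)}(y)=\delta\omega_n(1+o(1)).$$

This separates the two density targets.

For the mode, we claim that $q_n^{(i)}\to q^{(i)}$ uniformly on $\mathbb R$ for $i\le2$. Indeed, $f_n^{(i)}\to f^{(i)}$ uniformly. Also, $(U,S)\mapsto S^{-1-i}f^{(i)}((\cdot-U)/S)$ is bounded and continuous in the supremum norm on $S\ge1/A$, so the coupling of Lemma 1 gives the claim.

By C4, $q''(m)\le-2/A$. Hence $q_n''\le-1/A$ on a fixed neighbourhood of $m$ for large $n$. Together with uniform convergence outside that neighbourhood, this shows that $q_n$ satisfies C4 with $2A$ and that its mode $m_n$ tends to $m$. Expanding $q_n'(m_n)=0$ gives

$$m_n-m=\delta\omega_n(1+o(1))/|q''(m)| .$$

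*The rate under $f_n$.* By (A1) and $m_n-m=O(\omega_n)$, the transform $\varphi(\tau)$ changes by at most $C(1+|\tau|)\omega_n$. Since $\int\tau^{2\ell}(1+\tau^2)/(n+|\tau|^{2s})\,d\tau\to0$, the rate (3) changes by $o(\omega_n)$.

*Testing.* Under both models the sample is the same invertible function of the innovations. By (A8), the $\chi^2$ divergence between the two sample laws is at most $\exp(C\delta^2)-1$. This gives contiguity, so C5 carries over. For small $\delta$ it also bounds the total variation distance by $1/2$.

Take $c$ so that the two targets differ by more than $2c\omega_n$. The events that $\tilde T$ is within $c\omega_n$ of each target are then disjoint. The two error probabilities therefore sum to at least $1/2$. ∎

### A.5 | Proof of Theorem 4

For fixed $f$, the right side of (A6) is $o(\omega_n)$. Also $n^{-1/2}=o(\omega_n)$. Expanding $\hat q'(\hat m)=0$ and using (A4) and (A7), we obtain

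$$|q''(m)|(\hat m-m)=\frac1n\sum_t\{\xi_n(\epsilon_t)-\mathbb E\xi_n(\epsilon)\}+o_p(\omega_n).$$

The hypothesis and (A5) give $\|\xi_n\|_2^2\asymp n\omega_n^2\to\infty$.

Let $J$ be a compact interval containing a neighbourhood of the support of $\nu_1$. The part of $\xi_n$ due to $\nu_2$ is bounded in $L^2$. The part due to $\nu_1$ tends to zero in $L^2(J^c)$, because $K$ is a Schwartz function. Further, $f$ is bounded below on $J$, and $\mathbb E\xi_n(\epsilon)=\int K_h*f'\,d\nu$ is bounded. Hence $v_n\asymp\|\xi_n\|_2^2$.

By (A3), $\|\xi_n\|_\infty/\sqrt{nv_n}\le C(nh)^{-1/2}\to0$. Lindeberg's theorem completes the proof. ∎

### A.6 | Proof of Theorem 5

Let $\varpi$ be the density of the $j$ random coordinates of $\Xi_k$, and let $z(v)$ be $Z(m)$ as a function of them. Then

$$\varphi(\tau)=\int e^{i\tau z(v)}G(v)\,dv,\qquad G=\sigma^{-2}\varpi .$$

With constant scale, $\varpi$ is the expectation, over the state $j$ steps earlier, of a product of $j$ transition densities $\sigma^{-1}f((y_t-r)/\sigma)$. Differentiation under the expectation shows that $\varpi$ is positive and $C^2$. Integrating the variables one at a time, latest first, shows that its derivatives up to order two are integrable. In case (b), $\varpi$ is $C^\infty$.

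*Away from the critical set.* Let $\chi\in C_c^\infty$ equal one near the critical set, which is compact. In cases (a) and (b), the field $\nabla z/|\nabla z|^2$ and its first two derivatives are bounded on the support of $1-\chi$. Two integrations by parts give

$$\int e^{i\tau z}(1-\chi)G\,dv=O(\tau^{-2}). \tag{A9}$$

This part of $\nu$ thus has a density in $H^1$, and the remaining part has compact support. This proves C7, and settles the case with no critical point.

*Near a nondegenerate critical point $v_0$.* Let $\chi_0$ be a smooth cutoff with small support that equals one near $v_0$. The stationary phase formula (Hörmander, 1983, Theorem 7.7.5) gives, as $\tau\to\infty$,

$$G(v_0)\int e^{i\tau z}\chi_0\,dv=c_0\tau^{-j/2}e^{i\tau z(v_0)}+O(\tau^{-j/2-1}),\qquad c_0\ne0 .$$

Split $\chi_0\{G-G(v_0)\}$ by a smooth partition into dyadic shells $|v-v_0|\asymp\rho$. On such a shell $|\nabla z|\asymp\rho$, and the derivatives of order $a\le2$ of the amplitude are $O(\rho^{1-a})$. Using either no integration by parts or two, the shell contributes $O(\rho^{j+1}\min\{1,(\tau\rho^2)^{-2}\})$. The sum over shells is $O(\tau^{-(j+1)/2}+\tau^{-2}\log\tau)$.

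*Case (a).* There are finitely many critical points $v_a$. For $j\ge4$ we obtain $\varphi=O(\tau^{-2}\log\tau)$, so $\int\tau^2|\varphi|^2<\infty$. For $j\le3$,

$$\varphi(\tau)=\tau^{-j/2}\Big\{\sum_ac_ae^{i\tau z(v_a)}+o(1)\Big\}.$$

The values $z(v_a)$ are distinct, so $\int_L^{2L}|\sum_ac_ae^{i\tau z(v_a)}|^2d\tau=L\sum_a|c_a|^2+O(1)$. Hence (4) holds with $\lambda=j/2$ and $\kappa=0$.

*Case (b).* We use the following theorem (Arnold et al., 1988, Chapter 6). Let a phase $z$ on $\mathbb R^j$ be real analytic and nonconstant near a critical point $v_0$, and let the amplitude be smooth and supported sufficiently close to $v_0$. Then the oscillatory integral has an asymptotic expansion

$$e^{i\tau z(v_0)}\sum_\lambda\sum_{\kappa=0}^{j-1}c_{\lambda\kappa}\tau^{-\lambda}(\log\tau)^\kappa,$$

where $\lambda$ runs through finitely many arithmetic progressions of positive rationals.

Apply this to a finite partition of unity on the critical set, and collect the terms that share a critical value. If no term with $\lambda\le3/2$ survives, then (A9) gives $\int\tau^2|\varphi|^2<\infty$. Otherwise, take the smallest surviving $\lambda$ and, for it, the largest surviving $\kappa$. The averaging argument of case (a) gives (4).

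*Case (c).* Here $z$ is bounded, so C7 holds, and

$$z'(v)=-(\eta a+mbv)/\sigma(v)^3 .$$

There is exactly one critical point, and it is nondegenerate.

We have $\varpi(v)=\mathbb E\{S_0^{-1}f((v-U_0)/S_0)\}$, where $U_0,S_0$ are the location and scale at the previous step and $|U_0|\le CS_0$. Thus $\varpi$ is positive and $C^2$, and $\varpi+|v||\varpi'|+v^2|\varpi''|$ is integrable.

Let $\mathcal Lg=(g/z')'$. For large $|v|$, the derivative of order $i\le2$ of $1/z'$ is $O(|v|^{2-i})$, and that of $\sigma^{-2}$ is $O(|v|^{-2-i})$. Hence

$$\mathcal L^2\{(1-\chi)G\}=O(\varpi+|v||\varpi'|+v^2|\varpi''|).$$

The boundary terms in two integrations by parts are $O(|v|\varpi+v^2|\varpi'|)$. They tend to zero along suitable sequences $v\to\pm\infty$, because $\varpi+|v||\varpi'|$ is integrable. So (A9) holds, and the local argument gives (4) with $\lambda=1/2$ and $\kappa=0$. ∎

### A.7 | Proof of Proposition 1

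Choose a smooth, compactly supported $\chi\ge0$ with $\mathbb E\chi(\Xi_k)>0$ and $z(u,\theta,m)\ne\mu$ on its support. Choose $\psi\in C_c^\infty$, orthogonal to $1,e,e^2$, with $\psi'(0)=1$. Put

$$f_n(e\mid u)=f(e)+\delta\chi(u)\,h^{s-1/2}\,\psi\Big(\frac{e-z(u,\theta,m)}h\Big).$$

The perturbation tends to zero uniformly and has $H^s$ norm $O(\delta)$. For large $n$ it is supported in a fixed compact set that excludes $\mu$. Hence $f_n(\cdot\mid u)$ has the stated properties when $\delta$ is small.

Each transition changes by at most $C\delta^2h^{2s}=C\delta^2/n$ in Kullback–Leibler divergence. By the chain rule and Pinsker's inequality, the two sample laws are within $1/2$ in total variation for small $\delta$.

The law of $\Xi_k$ changes by $O(h^{s+1/2})$ in total variation. The perturbed predictive density therefore satisfies

$$q_n'(m)=\delta h^{s-3/2}\,\mathbb E\{S^{-2}\chi(\Xi_k)\}+O(h^{s+1/2}),\qquad\|q_n''\|_\infty\le C .$$

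Every mode of $q_n$ is thus at least a fixed multiple of $h^{s-3/2}=n^{-(2s-3)/(4s)}$ away from $m$. The testing argument of A.4 completes the proof. ∎

## REFERENCES

Arnold, V.I., Gusein-Zade, S.M. & Varchenko, A.N. (1988) *Singularities of differentiable maps*, vol. II. Boston: Birkhäuser.

Bardet, J.-M. & Wintenberger, O. (2009) Asymptotic normality of the quasi-maximum likelihood estimator for multidimensional causal processes. *The Annals of Statistics*, 37, 2730–2759.

Brown, B.W. & Mariano, R.S. (1984) Residual-based procedures for prediction and estimation in a nonlinear simultaneous system. *Econometrica*, 52, 321–343.

Chen, R., Yang, L. & Hafner, C. (2004) Nonparametric multistep-ahead prediction in time series analysis. *Journal of the Royal Statistical Society: Series B*, 66, 669–686.

Donoho, D.L. & Liu, R.C. (1991) Geometrizing rates of convergence, II and III. *The Annals of Statistics*, 19, 633–701.

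Frees, E.W. (1994) Estimating densities of functions of observations. *Journal of the American Statistical Association*, 89, 517–525.

Galarza, C.E., Mercado Londoño, S.L. & Lachos, V.H. (2026) Parametric modal SARIMA models with skewed distributions. *arXiv:2611.17507*.

Hörmander, L. (1983) *The analysis of linear partial differential operators I*. Berlin: Springer.

Hyndman, R.J. (1995) Highest-density forecast regions for nonlinear and non-normal time series models. *Journal of Forecasting*, 14, 431–441.

Kemp, G.C.R. & Santos Silva, J.M.C. (2012) Regression towards the mode. *Journal of Econometrics*, 170, 92–101.

Kemp, G.C.R., Parente, P.M.D.C. & Santos Silva, J.M.C. (2020) Dynamic vector mode regression. *Journal of Business & Economic Statistics*, 38, 647–661.

Kim, K.H., Zhang, T. & Wu, W.B. (2015) Parametric specification test for nonlinear autoregressive models. *Econometric Theory*, 31, 1078–1101.

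Makai, E., Martini, H. & Ódor, T. (2000) Maximal sections and centrally symmetric bodies. *Mathematika*, 47, 19–30.

Müller, U.U., Schick, A. & Wefelmeyer, W. (2006) Efficient prediction for linear and nonlinear autoregressive models. *The Annals of Statistics*, 34, 2496–2533.

Müller, U.U., Schick, A. & Wefelmeyer, W. (2013) Non-standard behavior of density estimators for functions of independent observations. *Communications in Statistics – Theory and Methods*, 42, 2291–2300.

Politis, D.N. & Romano, J.P. (1999) Multivariate density estimation with general flat-top kernels of infinite order. *Journal of Multivariate Analysis*, 68, 1–25.

Schick, A. & Wefelmeyer, W. (2007) Uniformly root-n consistent density estimators for weakly dependent invertible linear processes. *The Annals of Statistics*, 35, 815–843.

Schick, A. & Wefelmeyer, W. (2009) Convergence rates of density estimators for sums of powers of observations. *Metrika*, 69, 249–264.

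Støve, B. & Tjøstheim, D. (2012) A convolution estimator for the density of nonlinear regression observations. *Scandinavian Journal of Statistics*, 39, 282–304.

Truquet, L. (2019) Root-n consistent estimation of the marginal density in semiparametric autoregressive time series models. *Bernoulli*, 25, 2107–2136.

Ullah, A., Wang, T. & Yao, W. (2022) Nonlinear modal regression for dependent data with application for predicting COVID-19. *Journal of the Royal Statistical Society: Series A*, 185, 1424–1453.

Yao, W. & Li, L. (2014) A new regression model: modal linear regression. *Scandinavian Journal of Statistics*, 41, 656–671.
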